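# Distortion Minimization over Correlated Rayleigh Fading Blocks: Low-SNR Expansion and Uncomputability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is to be conveyed over $L$ fading blocks of a single-antenna channel whose gains are known only to the receiver. We consider the minimum expected distortion over all joint source-channel codes, of any block length, with power $P$ in each block. Let the bandwidth ratio $b$ be rational, and let the power gains have unit means, finite variances, and a continuous positive joint density. We show that the minimum equals $1-bP+\kappa P^2+o(P^2)$ as $P\to0$, where $\kappa$ is the infimum of a quadratic function of $L$ rank-constrained matrices of unbounded size. Linear codes attain this expansion. For iid blocks and integer $b$, $\kappa$ is found in closed form. For correlated blocks we combine the expansion with the theorem $\mathrm{MIP}^*=\mathrm{RE}$. For every fixed integer $b\ge26$, no algorithm can compute the minimum expected distortion under stationary Rayleigh fading, to a requested accuracy, from $L$, $P$, and the fading autocorrelation. Nor can any algorithm produce lower bounds that converge to it. Both statements hold even when the correlation is arbitrarily weak.

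## I. Introduction

When a codeword can span arbitrarily many fades, separate source and channel coding is optimal, and the least distortion follows from a capacity formula. A decoding deadline changes the problem. The codeword sees only finitely many fading blocks, and a transmitter without channel state information (CSI) must use one code for all their realizations. The figure of merit is then the distortion averaged over the fading. In this paper we study its minimum over all codes, and ask whether that minimum can be calculated.

For one fading block, Ng, Gündüz, Goldsmith, and Erkip [1] combine the broadcast approach [2] with successive refinement. They give an algorithm for the best power allocation under discrete fading, and differential equations for it under continuous fading; see also [3]. They also consider diversity, which may be obtained by extending the deadline to $L$ blocks. These results optimize within one family of codes.

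Much less is known about the optimum over all codes. For one block and equal source and channel bandwidths, uncoded transmission is optimal [4]. For unequal bandwidths, converse bounds are derived in [5], [6], but they do not in general meet the achievable distortion. For several blocks, attention has centered on the high-SNR distortion exponent [7], [8]. The good performance of uncoded transmission over fading channels at low SNR is observed in [9]. Robust linear encodings are studied as fusion frames in [10], and the associated frame potential in [11].

We prove two results. The first determines the minimum expected distortion to second order at low SNR, for every rational bandwidth ratio and every law of the power gains with unit means, finite variances, and a continuous positive density. The first-order term follows from the capacity bound. The second-order term is where diversity and correlation appear, and we show that no layered, hybrid, or other nonlinear code improves it over the best linear codes.

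The second result is that the minimum expected distortion is uncomputable under stationary Rayleigh fading. The bandwidth ratio is any fixed integer $b\ge26$, and the inputs are the number of blocks, the SNR, and the autocorrelation. Thus the algorithm of [1] has no counterpart for optimal codes over correlated blocks. Every family of converse bounds that an algorithm can evaluate is loose for some such channel.

Uncomputability is known for the capacity of finite-state channels [12] and of Gaussian networks [13], and the solvability of network coding is undecidable [14]. Here the source is scalar and white, there is one single-antenna link, and the fading coefficients are a stationary Gaussian sequence.

Our starting point is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [15], in its graph coloring form [16], [17]. Three further ideas have precedents. A noisy copy of the source is used as an auxiliary variable in [18], [5], [6]. The reduction of entangled games to a bounded number of questions appears in [19]; we prove an elementary version that suffices here. Sets with distinct differences are used in [20] to embed graphs in circulant graphs.

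Section II gives the system model, and Section III describes linear coding. Section IV proves the low-SNR expansion, and Section V evaluates it for independent blocks. Section VI treats stationary Rayleigh fading, and Section VII concludes.

## II. System Model

The source $s\in\mathbb C^K$ has iid $\mathcal{CN}(0,1)$ entries. The encoder maps it to inputs $x_1,\dots,x_L\in\mathbb C^N$, one for each fading block, with $\mathrm E\|x_i\|^2\le NP$. The outputs are
$$y_i=h_ix_i+z_i,\qquad i=1,\dots,L,$$
where the noise is iid $\mathcal{CN}(0,1)$. The source, noise, and fading vector $h$ are independent. The receiver knows $h$, while the transmitter knows only its distribution.

The bandwidth ratio $b=LN/K$ is a positive rational number, and we write $\beta=b/L$. The distortion is the mean squared error per source symbol. We denote by $\mathrm E[D]^*$ the infimum of its average over the fading, taken over all encoders, all decoders, and all $N,K$ with $LN=bK$.

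Since the receiver can remove the phases, only the power gains $\gamma_i=|h_i|^2$ matter. We assume throughout that

> **(F)** each $\gamma_i$ has mean 1 and finite variance, and $\gamma=(\gamma_1,\dots,\gamma_L)$ has a continuous positive density on $(0,\infty)^L$.

This covers independent Erlang gains. It also covers correlated Rayleigh fading, $h\sim\mathcal{CN}(0,R)$ with $R$ nonsingular and $R_{ii}=1$, for which
$$\mathrm E[\gamma_i\gamma_j]=1+|R_{ij}|^2.\tag{1}$$

Logarithms are natural. For $d\times d$ matrices, $\tau(M)=\operatorname{tr}(M)/d$ and $\|M\|_2^2=\tau(M^\dagger M)$.

## III. Linear Coding across Fading Blocks

Call positive semidefinite $d\times d$ matrices $B_1,\dots,B_L$ *admissible* if $\tau(B_i)=\beta$ and $\operatorname{rank}B_i\le\beta d$. Define
$$\kappa=\inf\ \sum_{i,j=1}^L\mathrm E[\gamma_i\gamma_j]\,\tau(B_iB_j),\tag{2}$$
where the infimum is over all $d$ and all admissible families.

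An admissible family defines a code. After taking direct sums of copies, we may assume that $K=d$ and that $N=\beta K$ is an integer. Factor $B_i=M_i^\dagger M_i$ with $M_i$ of size $N\times K$, and send $x_i=\sqrt P M_is$. The power constraint holds, and the distortion at gain $\gamma$ is
$$\tau\Bigl(\bigl(I+P\textstyle\sum_i\gamma_iB_i\bigr)^{-1}\Bigr).$$
Since $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$,
$$\mathrm E[D]^*\le1-bP+\kappa P^2\qquad\text{for every }P>0.\tag{3}$$

## IV. Minimum Expected Distortion at Low SNR

**Theorem 1.** *Fix $L$, a rational $b>0$, and a fading law satisfying (F). As $P\to0$,*
$$\mathrm E[D]^*=1-bP+\kappa P^2+o(P^2).$$

Only the lower bound remains to be proved. A good code need not be close to any fixed linear map: it may, for instance, select a linear map by a low-rate digital message. We therefore read the matrices $B_i$ from conditional covariances given a weak auxiliary observation. This observation will reveal the linear map, yet be almost independent of the actual channel output.

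### A. Channel Loss and Source Loss

We pass to real coordinates, scaled so that $s\sim\mathcal N(0,I_n)$ with $n=2K$ and the noise has unit variance. In this section $\tau=\operatorname{tr}/n$, whatever the size of the matrix. Write
$$x_i=\sqrt P\,v_i,\qquad v^\gamma=(\sqrt{\gamma_i}\,v_i)_{i\le L},\qquad y_\gamma=\sqrt P\,v^\gamma+z.$$
Then $v_i\in\mathbb R^{\beta n}$ and $\mathrm E\|v_i\|^2\le\beta n$. Put $a(\gamma)=\beta\sum_i\gamma_i$.

For each $P<1$ choose a code within $P^3$ of the optimum. Its inputs may be taken bounded: clip the decoder, and then replace very large inputs by zero, at arbitrarily small cost. We then use conditional-mean decoding. No estimate below depends on $n$.

We use the following identities [21], [22]. Suppose a vector $\xi$ with finite moments is observed through $\sqrt{\lambda_j}\xi_j+z_j$, with independent standard Gaussian noises and $\lambda_j>0$. If $\mathcal I$ is the mutual information and $\Sigma$ the conditional covariance of $\xi$, then
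$$\frac{\partial\mathcal I}{\partial\lambda_j}=\frac12\mathrm E\Sigma_{jj},\qquad \frac{\partial\,\mathrm E\Sigma_{jj}}{\partial\lambda_l}=-\mathrm E\Sigma_{jl}^2.\tag{4}$$
In particular, $\mathcal I$ is concave in $\lambda$. Also, the Gaussian rate-distortion bound gives, for any observation $O$,
$$\frac1n\mathrm E\|s-\mathrm E[s|O]\|^2\ge e^{-2I(s;O)/n}\ge1-\frac2nI(s;O).\tag{5}$$

Let $\mathcal I(\gamma)=\frac2nI(s;y_\gamma)$, and let $D(\gamma)$ be the distortion at gain $\gamma$. Define the *channel loss* and *source loss* by
$$\ell_c(\gamma)=Pa(\gamma)-\mathcal I(\gamma),\qquad \ell_s(\gamma)=\mathcal I(\gamma)-1+D(\gamma).$$
By (4), $\ell_c$ is nonnegative, convex, and nondecreasing in each gain. By (5), $\ell_s\ge0$. Their sum $\ell$ satisfies
$$\mathrm E\,\ell(\gamma)=\mathrm E[D]-1+bP\le(\kappa+1)P^2.\tag{6}$$
We must show that $\liminf\mathrm E\,\ell(\gamma)/P^2\ge\kappa$. Each loss will supply one half.

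Fix $\Gamma\ge1$, a large $\Lambda$, and $0<\eta<1$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $P\to0$ with these parameters fixed, and are uniform over $\gamma\in[0,\Gamma]^L$. The letter $c$ denotes constants that may depend on $\Gamma$ and $\Lambda$, but not on $\eta$ or $P$.

All gains exceed $\Gamma+1$ with positive probability. Hence (6) and monotonicity give
$$\ell_c\le kP^2\quad\text{on }[0,\Gamma+1]^L,\tag{7}$$
where $k$ does not depend on $\Lambda$, $\eta$, or $P$.

Let $\mathcal I(\gamma,\sigma)$ and $D(\gamma,\sigma)$ be the normalized information and the distortion when $\sqrt\sigma s+z'$ is observed as well, with independent standard noise $z'$. By (4), $\partial_\sigma\mathcal I=D\le1$. Together with (5), this gives
$$1-Pa(\gamma)-\sigma\le D(\gamma,\sigma)\le D(\gamma),\tag{8}$$
$$\sigma-\sigma\bigl(Pa(\gamma)+\sigma\bigr)\le\mathcal I(\gamma,\sigma)-\mathcal I(\gamma)\le\sigma.\tag{9}$$

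### B. Extracting a Linear Code

For a noisy observation $W$ of the source, define
$$C=\operatorname{Cov}(s|W),\qquad A_\gamma=\operatorname{Cov}(v^\gamma|W),\qquad M_\gamma=\operatorname{Cov}(v^\gamma,s|W)\,C^{-1/2}.$$
For the observations used below, the conditional law of $s$ has a density, so $C$ is invertible. We have
$$G_\gamma:=M_\gamma^TM_\gamma=\sum_i\gamma_iB_i,$$
where $B_i=C^{-1/2}\operatorname{Cov}(s,v_i|W)\operatorname{Cov}(v_i,s|W)C^{-1/2}$ has rank at most $\beta n$. Positivity of the joint covariance gives $M_\gamma M_\gamma^T\preceq A_\gamma$. Consequently
$$\mathrm E\,\tau(B_i)\le\beta,\qquad\|G_\gamma\|_2\le\|A_\gamma\|_2.\tag{10}$$

**Lemma 1.** *There is an observation $W$, not depending on $\gamma$ and conditionally independent of $y_\gamma$ given $s$, such that for all $\gamma\in[0,\Gamma]^L$,*
$$\mathrm E\,\tau(B_i)=\beta-o(1),\qquad\mathrm E\|C-I\|_2^2=o(1),\qquad\mathrm E\|A_\gamma\|_2^2=O(1),\tag{11}$$
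$$\tfrac2nI(s;W)\le b\eta P+o(P),\qquad\tfrac2nI(W;y_\gamma)\le k\eta P^2+o(P^2).\tag{12}$$

*Proof.* The fading density is bounded below on $[\eta/4,\eta]^L$. By (6) and averaging, some $u\in[\eta/4,\eta/2]^L$ satisfies
$$\ell(2u)+\int_1^2\ell(tu)\,dt=O(P^2).$$
Put $\sigma_0=P^{3/2}$. For $(t,\sigma)\in[1,2]\times(0,\sigma_0]$, consider
$$W=(y'_{tu},\ \sqrt\sigma s+z'),$$
where $y'_{tu}$ is a channel output at gain $tu$ with fresh noise. We estimate three averages over this rectangle.

First, (4) and (8) give
$$P\int_1^2\mathrm E\,\tau(G_uC)\,dt=D(u,\sigma)-D(2u,\sigma)\ge Pa(u)-\sigma_0-\ell(2u).$$
So the average of $\mathrm E\,\tau(G_uC)$ is at least $a(u)-O(P^{1/2})$.

Second, $\partial_\sigma D=-\mathrm E\|C\|_2^2$. Using (8) again,
$$\begin{aligned}\int_0^{\sigma_0}\mathrm E\|C-I\|_2^2\,d\sigma&\le D(tu)-D(tu,\sigma_0)+\int_0^{\sigma_0}\bigl(1-2D(tu,\sigma)\bigr)d\sigma\\&\le\ell(tu)+2\sigma_0\bigl(Pa(tu)+\sigma_0\bigr).\end{aligned}$$
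So the average of $\mathrm E\|C-I\|_2^2$ is $O(P^{1/2})$.

Third, $\psi(t)=\mathcal I(tu,\sigma)$ satisfies $\psi'\le Pa(u)$ and $\psi''=-P^2\mathrm E\|A_u\|_2^2$. By concavity, (9), and (7),
$$P^2\int_1^2\mathrm E\|A_u\|_2^2\,dt\le Pa(u)-\psi(3)+\psi(2)\le\ell_c(3u)+O(\sigma_0P)=O(P^2).$$
So the average of $\mathrm E\|A_u\|_2^2$ is $O(1)$.

Now (10) implies
$$0\le\sum_iu_i\bigl(\beta-\mathrm E\,\tau(B_i)\bigr)\le a(u)-\mathrm E\,\tau(G_uC)+\mathrm E\bigl[\|A_u\|_2\|C-I\|_2\bigr].$$
By Cauchy–Schwarz, the sum has average $O(P^{1/4})$. Markov's inequality provides a point $(t,\sigma)$ at which this sum, $\mathrm E\|C-I\|_2^2$, and $\mathrm E\|A_u\|_2^2$ are each at most four times their average. Since $u_i\ge\eta/4$, (11) follows.

The first bound in (12) follows from (9) and $tu_i\le\eta$. For the second, use
$$I(W;y_\gamma)=I(s;W)+I(s;y_\gamma)-I(s;W,y_\gamma).$$
Independent observations at gains $tu$ and $\gamma$ are equivalent to one at gain $\gamma+tu$. Hence (9) yields
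$$\tfrac2nI(W;y_\gamma)\le\ell_c(\gamma+tu)-\ell_c(\gamma)+O(\sigma_0P).$$
By monotonicity and convexity, the difference on the right is at most $\eta\,\ell_c(\gamma+\mathbf 1)\le k\eta P^2$. ∎

### C. Bounding the Channel Loss

Let $f(x)=x-\log(1+x)$. The Gaussian entropy bound gives
$$\tfrac2nI(s;y_\gamma|W)\le\mathrm E\,\tau\bigl(\log(I+PA_\gamma)\bigr).$$
We also have $I(s;y_\gamma)=I(s;y_\gamma|W)+I(W;y_\gamma)$ and $\mathrm E\,\tau(A_\gamma)\le a(\gamma)$. Since $f$ is increasing, $f(0)=0$, and $M_\gamma M_\gamma^T\preceq A_\gamma$, it follows that
$$\ell_c(\gamma)\ge\mathrm E\,\tau\bigl(f(PG_\gamma)\bigr)-k\eta P^2-o(P^2).\tag{13}$$

Let $\hat B_i$ be $B_i$ with its eigenvalues capped at $\Lambda$. At $\gamma=\mathbf 1$, (13) and (7) give $\mathrm E\,\tau(f(PB_i))\le3kP^2$ for small $P$. For $x\ge\Lambda$ and small $P$, convexity gives $f(Px)\ge(x/\Lambda)f(P\Lambda)\ge x\Lambda P^2/3$. Therefore
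$$\mathrm E\,\tau(\hat B_i)\ge\beta-9k/\Lambda-o(1).\tag{14}$$

Set $H=\sum_i\gamma_i\hat B_i$. Then $0\preceq H\preceq G_\gamma$, and the operator norm of $H$ is at most $m=L\Gamma\Lambda$. From (13),
$$\ell_c(\gamma)\ge\tfrac12P^2\,\mathrm E\,\tau(H^2)-c\eta P^2-o(P^2).\tag{15}$$

### D. Bounding the Source Loss

Suppose for now that $\ell(\gamma)\le\eta P$. Let $\mu=\mathrm E[s|y_\gamma]$ and $\Sigma=\operatorname{Cov}(s|y_\gamma)$. The Gaussian entropy bound gives $\ell_s\ge\mathrm E\,\tau(\Sigma-I-\log\Sigma)$. Apply $\log\det X\le\operatorname{tr}(X-I)$ to $X=\Sigma^{1/2}(I+PH)\Sigma^{1/2}$, and use $\log(1+x)\ge x-x^2/2$. This yields
$$\ell_s(\gamma)\ge P\,\mathrm E\,\tau\bigl(H(I-\Sigma)\bigr)-\tfrac12P^2\,\mathrm E\,\tau(H^2).\tag{16}$$
Write $I-\Sigma=\mu\mu^T-\Xi$, where $\Xi=\mathrm E[ss^T|y_\gamma]-I$. We treat the two terms separately.

The term with $\Xi$ measures what the encoder gains by choosing a linear map adapted to the source realization. For fixed $H$ and $0<\lambda\le1/(4m)$, Jensen's inequality gives
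$$\mathrm E\,e^{\lambda\operatorname{tr}(H\Xi)}\le\mathrm E\,e^{\lambda(s^THs-\operatorname{tr}H)}\le e^{2\lambda^2m^2n}.$$
Here $H$ is a function of $W$, and $\Xi$ is a function of $y_\gamma$. We compare their joint law with the product of its marginals by the Donsker–Varadhan inequality. With $\lambda=\sqrt\eta P$, (12) gives
$$\mathrm E\,\tau(H\Xi)\le\frac{I(W;y_\gamma)}{\lambda n}+2\lambda m^2\le c\sqrt\eta P+o(P).\tag{17}$$

For the other term, let $\mu'=\mathrm E[s|y_\gamma,W]$. By the definition of $\ell$, and by (5) and (12),
$$\tfrac1n\mathrm E\|\mu\|^2=Pa(\gamma)-\ell(\gamma),\qquad\tfrac1n\mathrm E\|\mu'\|^2\le Pa(\gamma)+b\eta P+o(P).$$
By orthogonality, $\frac1n\mathrm E\|\mu'-\mu\|^2\le c\eta P+o(P)$. Hence
$$\tfrac1n\mathrm E[\mu^TH\mu]\ge\tfrac1n\mathrm E[\mu'^TH\mu']-c\sqrt\eta P-o(P).\tag{18}$$

Given $W$, the covariance of $\mu'$ dominates that of the best affine estimate of $s$ from $y_\gamma$. Thus
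$$\mathrm E[\mu'\mu'^T|W]\succeq P\,C^{1/2}G'C^{1/2},\qquad G'=M_\gamma^T(I+PA_\gamma)^{-1}M_\gamma.$$
We have $0\preceq G'\preceq G_\gamma$ and $\tau(G_\gamma-G')\le P\|A_\gamma\|_2^2$. Write $C^{1/2}=I+\Delta$, so that $\|\Delta\|_2\le\|C-I\|_2$. Dropping the nonnegative term $\tau(H\Delta G'\Delta)$,
$$\tau(HC^{1/2}G'C^{1/2})\ge\tau(HG_\gamma)-mP\|A_\gamma\|_2^2-2m\|C-I\|_2\|A_\gamma\|_2.$$
The last two terms have expectation $o(1)$ by (11), and $\tau(HG_\gamma)\ge\tau(H^2)$. Combining this with (16)–(18),
$$\ell_s(\gamma)\ge\tfrac12P^2\,\mathrm E\,\tau(H^2)-c\sqrt\eta P^2-o(P^2).\tag{19}$$

### E. Averaging over the Fading

Adding (15) and (19), we obtain
$$\frac{\ell(\gamma)}{P^2}\ge\sum_{i,j}\gamma_i\gamma_j\,\mathrm E\,\tau(\hat B_i\hat B_j)-c\sqrt\eta-o(1).\tag{20}$$
If instead $\ell(\gamma)>\eta P$, then (20) still holds for small $P$, because the sum is at most $m^2$. So (20) holds throughout $[0,\Gamma]^L$.

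Take a direct sum of many independent samples of $(\hat B_1,\dots,\hat B_L)$. By the law of large numbers, its normalized traces approach their expectations. Rescaling each matrix to trace $\beta$ makes the family admissible. Every term $\tau(\hat B_i\hat B_j)$ is nonnegative, so (14) gives
$$\sum_{i,j}\mathrm E[\gamma_i\gamma_j]\,\mathrm E\,\tau(\hat B_i\hat B_j)\ge\Bigl(1-\frac{9k}{\beta\Lambda}-o(1)\Bigr)^2\kappa.$$
Let $\theta_\Gamma=\min_{i,j}\mathrm E[\gamma_i\gamma_j1\{\gamma\in[0,\Gamma]^L\}]/\mathrm E[\gamma_i\gamma_j]$. Since $\ell\ge0$, averaging (20) gives
$$\liminf_{P\to0}\frac{\mathrm E\,\ell(\gamma)}{P^2}\ge\theta_\Gamma\Bigl(1-\frac{9k}{\beta\Lambda}\Bigr)^2\kappa-c\sqrt\eta.$$
Let $\eta\to0$, then $\Lambda\to\infty$, and then $\Gamma\to\infty$. This proves Theorem 1. ∎

## V. Independent Fading with Diversity

**Corollary 1.** *Let the gains be iid with variance $\nu$ and satisfy (F). If $b\le1$, or $b\ge L$, or $b$ is an integer, then*
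$$\kappa=\max(b,b^2)+\nu\max(b,b^2/L).$$

*Proof.* The objective in (2) equals $\|\sum_iB_i\|_2^2+\nu\sum_i\|B_i\|_2^2$. The trace and rank constraints give
$$\Bigl\|\sum_iB_i\Bigr\|_2^2\ge\frac{b^2}{\min(1,b)},\qquad\|B_i\|_2^2\ge\frac{\beta^2}{\min(1,\beta)}.$$
For $b\ge L$, equality holds with $B_i=\beta I$. In the other cases it holds when the source symbols are sent uncoded in cyclic order, $N$ to a block. ∎

For Rayleigh fading, $\nu=1$. Repeating the same signal in every block produces an Erlang gain, as in [1], and is optimal to second order when $b\ge L$. For integer $b$, increasing the diversity order beyond $L=b$ does not change $\kappa$.

## VI. Stationary Rayleigh Fading

Index the blocks by $\mathbb Z_L$, and let $R_{ij}=r(i-j)$. Here $r$ is real and even, with
$$r(0)=1,\qquad\sum_{g\ne0}|r(g)|<\varepsilon\le\tfrac12.\tag{21}$$
Such an $R$ is positive definite. It is the covariance of $L$ consecutive samples of a stationary Gaussian process with finite memory. It is also the covariance of the $L$ subcarrier gains of a multipath channel with independent Rayleigh taps.

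**Theorem 2.** *Fix an integer $b\ge26$ and a rational $\varepsilon\in(0,\frac12]$. Consider inputs consisting of $L$, a rational autocorrelation $r$ satisfying (21), and a rational $P\in(0,\varepsilon)$. No algorithm lists, for every such input, rational lower bounds whose supremum is $\mathrm E[D]^*$. In particular, no algorithm computes $\mathrm E[D]^*$ to a requested accuracy.*

### A. Overlap Functions

The *overlap function* of a family $(B_g)_{g\in\mathbb Z_L}$ is
$$\varphi(g)=\sum_{g'}\tau(B_{g'}B_{g'+g}).$$
Let $\mathcal K$ be the closure of the set of overlap functions of admissible families. Its members are even and nonnegative. Taking direct sums shows that $\mathcal K$ is convex. By (1),
$$\kappa=\inf_{\varphi\in\mathcal K}\sum_g\bigl(1+r(g)^2\bigr)\varphi(g).\tag{22}$$

To handle limits in growing dimension, we use tracial ultraproducts of matrix algebras, called *limit algebras* below. An element is a sequence of matrices bounded in operator norm. Two sequences are identified if their $\|\cdot\|_2$ distance tends to zero along a fixed free ultrafilter. The trace $\tau$ is the limit of the normalized traces, and it is faithful. In particular, two projections are orthogonal exactly when their product has trace zero.

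A *measurement* is a finite family of projections summing to $I$. Every measurement in a limit algebra is represented by a sequence of matrix measurements; see [17, Lemma 2.7]. If $\mathcal M$ is a limit algebra, so are the matrix algebras over $\mathcal M$. So is $J\mathcal MJ$, with renormalized trace, for any nonzero projection $J$.

**Lemma 2.** *Let $L\ge b$. Every $\varphi\in\mathcal K$ satisfies $\varphi(0)\ge b$ and $\sum_g\varphi(g)\ge b^2$. The members with equality in both are exactly the overlap functions of projections $F_g$ in a limit algebra with $\tau(F_g)=\beta$ and $\sum_gF_g=bI$.*

*Proof.* For an admissible family, let $F_g$ project onto the range of $B_g$. Then
$$\sum_g\|B_g-F_g\|_2^2\le\varphi(0)-b,\qquad\Bigl\|\sum_gB_g-bI\Bigr\|_2^2=\sum_g\varphi(g)-b^2.$$
This proves the inequalities, and passing to a limit gives the projections. Conversely, represent each $F_g$ by matrix projections. Repeat them so that $L$ divides the dimension $d$, and adjust their ranks to $\beta d$. The adjustment vanishes in $\|\cdot\|_2$. ∎

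### B. Graph Coloring with Eight Measurements

Call a graph *matrix 3-colorable* if
$$\inf\sum_{\text{edges }xy}\ \sum_{a=1}^3\tau(\Theta_{x,a}\Theta_{y,a})=0.$$
The infimum is over all dimensions and all assignments of a matrix measurement $(\Theta_{x,a})_{a\le3}$ to each vertex. Equivalently, there are measurements in a limit algebra with $\Theta_{x,a}\Theta_{y,a}=0$ on every edge. We use the following consequence of [15], established in [16], [17].

> **(H)** There is a computable map from Turing machines to finite graphs such that the graph is matrix 3-colorable if and only if the machine halts.

A graph is matrix 3-colorable exactly when all its components are. Hence no algorithm, given a connected graph, halts exactly when that graph is not matrix 3-colorable.

**Lemma 3.** *From a connected graph with at least one edge, one can compute eight finite outcome sets and a finite rational linear system in the numbers $\tau(\Pi\Pi')$, where $\Pi,\Pi'$ range over the projections of eight measurements with those outcomes. The system is satisfiable in a limit algebra if and only if the graph is matrix 3-colorable.*

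The proof is in the Appendix.

### C. Embedding in a Stationary Channel

Assign the *slots* $1,\dots,b-2$ to the eight measurements, giving each at least three slots. This is where $b\ge26$ is used. A *label* $u$ consists of a slot $j(u)$ and an outcome of that slot's measurement. Two labels in different slots of the same measurement are *twins* if they name the same outcome, and are *in conflict* otherwise.

Choose distinct primes $p_u>3b$, one for each label. The group
$$\mathbb Z_{3b}\times\prod_u\mathbb Z_{p_u}$$
is cyclic, and we identify it with $\mathbb Z_L$. The first coordinate of an element is its *level*, and the remaining coordinates form its *tag*. Let $e_u$ be the unit tag in coordinate $u$, and put
$$q_u=(j(u),e_u),\qquad q_*=(b-1,0).$$
Let $\mathcal A$ consist of $0$, $\pm q_*$, all $\pm q_u$, all $\pm(q_*-q_u)$, and all $q_u-q_v$ with $u,v$ in different slots and not in conflict. Every nonzero element of $\mathcal A$ has level in $\pm\{1,\dots,b-1\}$. Consider the conditions
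$$\varphi(0)=b,\qquad\sum_g\varphi(g)=b^2,\qquad\varphi(g)=0\ \text{ for }g\notin\mathcal A.\tag{23}$$

**Lemma 4.** *The arrays $(\varphi(q_u-q_v))_{j(u)\ne j(v)}$, for $\varphi\in\mathcal K$ satisfying (23), are exactly the arrays $(\tau(\Pi_u\Pi_v))_{j(u)\ne j(v)}$ arising from eight measurements in a limit algebra. Here $\Pi_u$ is the projection for the outcome named by $u$.*

*Proof.* Given the measurements, set $F^\circ_0=F^\circ_{q_*}=I$ and $F^\circ_{q_u}=\Pi_u$, with $F^\circ_g=0$ elsewhere. The projections $F_g=\bigoplus_{g'}F^\circ_{g+g'}$ have trace $b/L$ and sum to $bI$. Their overlap function is $\sum_{g'}\tau(F^\circ_{g'}F^\circ_{g'+g})$. It satisfies (23), equals $\tau(\Pi_u\Pi_v)$ at $q_u-q_v$, and lies in $\mathcal K$ by Lemma 2.

Conversely, let $\varphi\in\mathcal K$ satisfy (23). Lemma 2 gives projections with
$$\sum_gF_g=bI,\qquad F_gF_{g'}=0\ \text{ if }g-g'\notin\mathcal A.\tag{24}$$
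We show that they decompose into translates and reflections of the pattern just constructed.

*Step 1: residue classes.* The projections whose levels lie in one residue class modulo $b$ are mutually orthogonal. The $b$ class sums are therefore projections adding to $bI$, so each equals $I$. Let $\bar F_y$ be the sum of the projections at level $y$. Then $\bar F_y\bar F_{y'}=0$ when the cyclic distance between $y$ and $y'$ is at least $b$.

*Step 2: the position of the pattern.* Put $Q_g=F_gF_{g+q_*}$, and let $y$ be the level of $g$. The only element of $\mathcal A$ at level $b-1$ is $q_*$. Inserting the class sums of $y-1$ and of $y$ gives
$$Q_g=F_g(I-\bar F_{y-1}),\qquad F_{g+q_*}=F_{g+q_*}(F_g+\bar F_{y+b}).\tag{25}$$
The first identity implies $Q_g\bar F_{y+b}=0$. The second then gives $Q_g=F_gF_{g+q_*}F_g$, which is self-adjoint. Thus $F_g$ and $F_{g+q_*}$ commute, and $Q_g$ is a projection below both.

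Comparing tags shows that $\mathcal A\cap(q_*+\mathcal A)$ is the set
$$\mathcal S=\{0,q_*\}\cup\{q_u,\ q_*-q_u:\ u\text{ a label}\}.$$
Consequently,
$$F_{g'}Q_g=0\quad\text{unless }g'-g\in\mathcal S.\tag{26}$$
If $Q_{g'}Q_g\neq0$, then both $g'-g$ and $g'-g+q_*$ lie in $\mathcal S$, which forces $g'=g$. So the $Q_g$ are mutually orthogonal.

They also sum to $I$. To see this, let $Z=I-\sum_gQ_g$. Summing the first identity in (25) over a level gives $\bar F_yZ=\bar F_y\bar F_{y-1}Z$. The norms $\|\bar F_yZ\|_2$ are thus nonincreasing around the cycle, so they are all equal. It follows that $\bar F_yZ=\bar F_{y-1}Z$ for every $y$. Since $\bar F_y\bar F_{y+b}=0$, this common value is zero. Hence $bZ=\sum_y\bar F_yZ=0$.

*Step 3: commutation.* Fix $g$, and put
$$X_u=F_{g+q_u}Q_g,\qquad X'_u=F_{g+q_*-q_u}Q_g.$$
By Step 1 and (26), for each slot $j$,
$$Q_g=\sum_{j(v)=j}X_v+\sum_{j(v)=b-1-j}X'_v.\tag{27}$$
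No element of $\mathcal A$ has tag $e_u+e_v$, so
$$F_{g+q_u}F_{g+q_*-q_v}=0\quad\text{for all }u,v.\tag{28}$$
Let $u,u'$ be twins. Multiply (27) for slot $j(u')$ on the left by $F_{g+q_u}$. The conflicting terms and the primed terms vanish, leaving $X_u=F_{g+q_u}X_{u'}$. By symmetry $\|X_u\|_2=\|X_{u'}\|_2$, and hence $X_u=X_{u'}$.

Take three mutual twins $u,u',u''$, and suppose $Q_{g'}X_u\ne0$. By (26), $g-g'+q_w\in\mathcal S$ for each $w\in\{u,u',u''\}$. Every tag in $\mathcal S$ is zero or a signed unit tag. The conditions for $u$ and $u'$ force the tag of $g-g'$ to be $0$ or $-e_u-e_{u'}$, and the condition for $u''$ excludes the latter. The only element of $\mathcal S$ with tag $e_u$ is $q_u$, so $g'=g$.

Therefore $X_u=Q_gX_u$ is self-adjoint, and $F_{g+q_u}$ commutes with $Q_g$. The reflection $g'\mapsto2g+q_*-g'$ preserves (24), fixes $Q_g$, and exchanges $X_u$ with $X'_u$. So the same conclusions hold for $X'_u$. Together with (26), this shows that every $F_{g'}$ commutes with every $Q_g$.

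*Step 4: the measurements.* Let $Y_j$ and $Y'_j$ be the sums of $X_u$ and of $X'_u$ over slot $j$. These are projections. By (27) and (28), $Y_i=Y_iQ_g=Y_iY_j$ for all slots $i,j$. So $Y_j$ does not depend on $j$, and (27) gives $Y_j+Y'_j=Q_g$.

Restoring the index $g$, define
$$\Pi_u=\sum_g\bigl(X_{g,u}+X'_{g,u}\bigr).$$
These projections form a measurement in each slot, and twins give the same projection. For $u,v$ in different slots, the only ordered pairs in $\mathcal S$ with difference $q_u-q_v$ are $(q_u,q_v)$ and $(q_*-q_v,q_*-q_u)$. Inserting $\sum_gQ_g=I$ in the definition of $\varphi$, and using (26) and (28),
$$\varphi(q_u-q_v)=\sum_g\tau\bigl(X_{g,u}X_{g,v}+X'_{g,u}X'_{g,v}\bigr)=\tau(\Pi_u\Pi_v).\qquad∎$$

### D. Proof of Theorem 2

Given a connected graph with at least one edge, let $\mathcal P$ be the set of even nonnegative functions $\varphi$ that satisfy (23) and the linear system of Lemma 3. In that system, each $\tau(\Pi\Pi')$ is replaced by $\varphi(q_u-q_v)$ for corresponding labels in different slots. Then $\mathcal P$ is a computable, bounded rational polytope. By Lemmas 3 and 4, the graph is matrix 3-colorable if and only if $\mathcal K\cap\mathcal P\neq\emptyset$.

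Emptiness of $\mathcal P$ can be tested by linear programming, so assume that $\mathcal P\neq\emptyset$. For rational $r$, the number
$$\bar\kappa(r)=\max_{\varphi\in\mathcal P}\sum_g\bigl(1+r(g)^2\bigr)\varphi(g)$$
is rational and computable. If the graph is matrix 3-colorable, then (22) and (3) give
$$\mathrm E[D]^*\le1-bP+\bar\kappa(r)P^2\quad\text{for all allowed }r\text{ and }P.\tag{29}$$

Suppose it is not. The closed convex set $\mathcal K$ is then disjoint from the compact convex set $\mathcal P$. Hence some even function $w$ satisfies
$$\inf_{\varphi\in\mathcal K}\sum_gw(g)\varphi(g)>\max_{\varphi\in\mathcal P}\sum_gw(g)\varphi(g).\tag{30}$$
Multiplying $w$ by a positive constant preserves (30). By Lemma 2 and (23), so does adding a nonnegative constant to all values of $w$, or to $w(0)$ alone.

Put $\rho=\varepsilon/L$. Scale $w$ so that $|w|<\rho^2/2$, add $1+\rho^2/2$ everywhere, and then raise $w(0)$ to 2. The result is $1+r(g)^2$, with $r(0)=1$ and $0<r(g)<\rho$ for $g\neq0$. This $r$ satisfies (21). Because all $\varphi$ are nonnegative, (30) survives small relative changes in $w$, so $r$ may be taken rational.

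For this $r$ we have $\kappa>\bar\kappa(r)$. By Theorem 1, the inequality in (29) fails for all sufficiently small $P$.

Finally, suppose the algorithm in Theorem 2 existed. Run it in parallel on all allowed rational pairs $(r,P)$, and stop when a listed lower bound exceeds the right side of (29). This procedure halts exactly when the graph is not matrix 3-colorable, contradicting (H). ∎

## VII. Conclusions

For fading laws satisfying (F), the minimum expected distortion over all joint source-channel codes agrees with that of the best linear codes to second order at low SNR. Under independent fading, the resulting matrix problem has a closed-form solution for integer bandwidth ratios. Under stationary Rayleigh fading, with integer $b\ge26$, it encodes the halting problem.

For that class of channels, this excludes every single-letter or finite-letter characterization that an algorithm can evaluate. Since proofs can be enumerated, it also follows that any sound, effectively axiomatized theory fails to prove some true bound $\mathrm E[D]^*>q$ with rational data.

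The hard instances have many blocks and low SNR, and the required accuracy depends on the instance. The argument does not show uncomputability for a fixed $L$, a fixed SNR, or a fixed accuracy. It also leaves open the exact optimum at general SNR for the single-block channel of [1] with $b\ne1$.

## Appendix: Proof of Lemma 3

Let $\Omega$ be the set of ordered pairs $(x,y)$ of adjacent vertices. We define three matchings on $\Omega$. The first links $(x,y)$ with $(y,x)$. For each $x$, arrange the pairs with first entry $x$ in a path, and assign the links of this path alternately to the second and third matchings. Since the graph is connected, the links connect $\Omega$.

Orient each link as $\pi=(\omega,\omega')$. A color pair $(a,a')$ is *permitted* on a link of the first matching if $a\ne a'$, and on any other link if $a=a'$. The eight measurements are as follows.

- One measurement $(E_{\omega,a})$, with $\omega\in\Omega$ and $a\le3$. Write $E_\omega=\sum_aE_{\omega,a}$ and $E_\pi=E_\omega+E_{\omega'}$.
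- One measurement $(J,I-J)$.
- For each matching, a measurement $(T^\pm_{\pi,a,a'})$, indexed by its links, their permitted pairs, and a sign, with one spare outcome. Write $T^\pm_\pi=\sum_{a,a'}T^\pm_{\pi,a,a'}$ and $T_\pi=T^+_\pi-T^-_\pi$.
- For each matching, a measurement $(U^\pm_\pi)$, indexed by its links and a sign, with one spare outcome.

For every link, impose
$$T^+_\pi+T^-_\pi=U^+_\pi+U^-_\pi=E_\pi,\qquad5(U^+_\pi-U^-_\pi)=3(E_\omega-E_{\omega'})+4T_\pi,\tag{31}$$
$$T^-_\pi J=0,\qquad\tau(J)=1/|\Omega|,\tag{32}$$
$$E_{\omega,c}T^\pm_{\pi,a,a'}=0\ \ (c\neq a),\qquad T^\pm_{\pi,a,a'}E_{\omega',c}=0\ \ (c\neq a').\tag{33}$$
A self-adjoint linear combination $X$ of projections vanishes exactly when $\tau(X^2)=0$. So all these conditions are rational linear equations in traces of products of two projections.

*From a coloring to a solution.* Projections at adjacent vertices $x,y$ commute, as observed in [23]. Indeed, for $a\neq a'$ the sum $\sum_c\Theta_{x,a}\Theta_{y,c}\Theta_{x,a'}$ is zero. Two of its three terms vanish by the coloring condition, so the third does too.

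Let $(\delta_\omega)$ be the standard basis of $\mathbb C^\Omega$, and let $[\xi]$ denote the projection onto a vector $\xi$. Writing $x,x'$ for the first entries of $\omega,\omega'$, set
$$E_{\omega,a}=[\delta_\omega]\otimes\Theta_{x,a},\qquad J=\Bigl[\sum_\omega\delta_\omega\Bigr]\otimes I,\qquad T^\pm_{\pi,a,a'}=[\delta_\omega\pm\delta_{\omega'}]\otimes\Theta_{x,a}\Theta_{x',a'}.$$
The operator $(3(E_\omega-E_{\omega'})+4T_\pi)/5$ has square $E_\pi$. Let $U^\pm_\pi$ be its spectral projections for $\pm1$, and let the spare outcomes complete each measurement. Then (31)–(33) hold.

*From a solution to a coloring.* Squaring the last equation in (31) shows that $T_\pi$ anticommutes with $E_\omega-E_{\omega'}$. Since $T_\pi^2=E_\pi$, it also commutes with $E_\pi$. Hence $T_\pi E_\omega=E_{\omega'}T_\pi$.

By (32), $T_\pi J=E_\pi J$. Thus the elements $V_\omega=|\Omega|^{1/2}E_\omega J$ satisfy $T_\pi V_\omega=V_{\omega'}$. By connectedness, $V_\omega^\dagger V_\omega$ does not depend on $\omega$. Its average over $\omega$ is $J$, so it equals $J$.

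It follows that $V_\omega V_\omega^\dagger$ is a projection below $E_\omega$, of trace $1/|\Omega|$. These traces sum to 1, so $V_\omega V_\omega^\dagger=E_\omega$. Therefore
$$\Theta_{\omega,a}=V_\omega^\dagger E_{\omega,a}V_\omega,\qquad a=1,2,3,$$
is a measurement in the limit algebra compressed by $J$. On a link, $V_\omega V_{\omega'}^\dagger=E_\omega T_\pi$, and so
$$\Theta_{\omega,a}\Theta_{\omega',a'}=V_\omega^\dagger E_{\omega,a}T_\pi E_{\omega',a'}V_{\omega'}.$$
By (33), this vanishes unless $(a,a')$ is permitted. The second and third matchings show that $\Theta_{\omega,a}$ depends only on the first entry of $\omega$. The first matching then gives the coloring condition on every edge. ∎
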